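\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PRP}{\mathrm{PRP}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Tight Worst-Case Rates for Polak--Ribi\`ere\\ Conjugate Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case iteration complexity of the Polak--Ribi\`ere--Polyak (PRP) conjugate gradient method and its standard relatives. For strongly convex objectives with large condition number $\kappa$ it is $\Theta(\kappa\log(1/\eps))$. The best previous upper bound was $O(\kappa^2\log(1/\eps))$. For smooth convex objectives the error after $T$ iterations is $\Theta(1/T)$. Both rates hold under exact line search, and also under Wolfe line search with the usual sufficient descent condition. For non-convex objectives, the truncated method PRP$^+$ with this Wolfe line search needs $\Theta(\eps^{-3})$ iterations to find a gradient of norm $\eps$. Thus in the worst case these methods match gradient descent on convex problems and are polynomially slower on non-convex ones. All of the upper bounds follow from one amortized inequality: in an average iteration, the gradient changes by a constant fraction of its norm.
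\end{abstract}

\section{Introduction}

Nonlinear conjugate gradient methods are among the oldest optimizers that tune their own momentum. They store a few vectors and need neither the smoothness nor the strong convexity parameter. For these reasons they have long been used for batch training of learning models (see e.g.\ \citealp{le2011}). Most implementations use the momentum coefficient of \citet{polak1969} and \citet{polyak1969}, abbreviated PRP, or a close relative such as the PRP$^+$ rule analyzed by \citet{gilbert1992} or the rule of \citet{hager2005}.

The guarantees available for these methods are much weaker than those for gradient descent (GD). For strongly convex objectives with condition number $\kappa$, the best bound for PRP is $O(\kappa^2\log(1/\eps))$ iterations \citep{dasgupta2023}, against $O(\kappa\log(1/\eps))$ for GD. Without strong convexity, the classical theorems prove convergence by contradiction and give no rate. This leaves a basic question open: \emph{what is the worst-case complexity of PRP, and can its momentum make it slower than GD by more than a constant factor?}

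We answer this question for the three standard classes of smooth objectives. Below, $L$ is the smoothness parameter, $D$ is the diameter of the initial level set, and $\Delta_0$ is the initial error.

\paragraph{Convex setting:}
With exact line search, PRP has error at most $2LD^2/T$ after $T$ iterations. On strongly convex objectives its error is at most $(1-1/\kappa)^T\Delta_0$ (Thm.~\ref{thm:exact}). The same orders hold under Wolfe line search with sufficient descent, for a family that includes PRP$^+$ and the Hager--Zhang method (Thm.~\ref{thm:wolfe}). An explicit example in $\R^3$ shows that both orders are tight (Thm.~\ref{thm:lowerconvex}).

\paragraph{Non-convex setting:}
Under the hypotheses of \citet{gilbert1992}, PRP$^+$ finds a gradient of norm below $\eps$ within $O(L^2D\Delta_0/\eps^3)$ iterations (Thm.~\ref{thm:nonconvex}). This bound is tight in all four parameters (Thm.~\ref{thm:lowernonconvex}). In comparison, GD needs $O(L\Delta_0/\eps^2)$ iterations, with no dependence on $D$.

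Earlier rate proofs bound the angle between the search direction and the gradient separately in every iteration. We instead follow the relative change of the gradient,
\[
\rho_k=\|g_{k+1}-g_k\|/\|g_k\|~.
\]
A large $\rho_k$ forces a long step and, for convex objectives, a large decrease. A small $\rho_k$ improves the next search direction by the same factor. These factors telescope, so the poor iterations cannot dominate the run.

Sections~\ref{sec:exact} and~\ref{sec:wolfe} give the upper bounds for exact and Wolfe line searches, and Section~\ref{sec:lower} gives the lower bounds. Sections~\ref{sec:ext} and~\ref{sec:disc} contain extensions and a discussion. Complete proofs are in the appendices.

\subsection{Related Work}

The analysis of \citet{polyak1969} gives $O(\kappa^3\log(1/\eps))$ iterations for PRP with exact line search. Using computer-assisted performance estimation, \citet{dasgupta2023} improved this to $O(\kappa^2\log(1/\eps))$. On the basis of computations over at most four iterations, they saw little room for further improvement. For their own method under Wolfe line search, \citet{hager2005} bound the length of the search direction by $O(\kappa^2)$ times the gradient norm, which yields $O(\kappa^5\log(1/\eps))$ iterations. See \citet{wright2025} for a recent survey.

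Slow strongly convex examples go back to \citet{nemirovsky1983}, who showed that classical conjugate gradient methods need not improve on steepest descent (see the account of \citealp{karimi2021}). The absence of acceleration is therefore not new. We give a short example of our own because it covers all the rules considered here at once, and because its steps satisfy the Wolfe conditions. Its use of roots of unity follows the heavy-ball cycles of \citet{goujaud2023}. \citet{karimi2021} obtain accelerated rates with a hybrid method that falls back on accelerated gradient steps.

\citet{powell1977} observed that PRP effectively restarts after a short step. He later showed that it can nevertheless fail on non-convex objectives \citep{powell1984}. \citet{gilbert1992} formalized the first observation as their Property~$(*)$, and proved that PRP$^+$ satisfies $\liminf\|g_k\|=0$. Their argument shows that the directions turn slowly while many steps are long, which is impossible in a bounded set. Our non-convex upper bound follows this outline and supplies sharp estimates for both parts. Bounds of order $\eps^{-2}$ are known for modified methods with additional restart tests \citep{chan2022,neumaier2024}. We are not aware of an earlier rate for unmodified PRP or PRP$^+$ without strong convexity.

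Averaging over a run by means of a telescoping product also appears in the determinant argument of \citet{powell1976} for BFGS.

\subsection{Preliminaries}

\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean norm. The objective $f:\R^n\to\R$ is \emph{$L$-smooth}, meaning that $\nabla f$ is $L$-Lipschitz. We assume that the level set $\{x:f(x)\le f(x_0)\}$ has finite diameter $D$, and write
\[
g_k=\nabla f(x_k),\quad y_k=g_{k+1}-g_k,\quad \Delta_k=f(x_k)-\min f,\quad \delta_k=\Delta_k-\Delta_{k+1}~.
\]
For a $\mu$-strongly convex objective, $\kappa=L/\mu$. We use the following standard facts about points of the level set:
\begin{align}
&\|g_k\|^2\le 2L\Delta_k,\qquad \|g_k\|\le LD &&\textbf{(smoothness)}\label{eq:smooth}\\
&\Delta_k\le D\|g_k\| &&\textbf{(convexity)}\label{eq:cvx}\\
&2\mu\Delta_k\le\|g_k\|^2 &&\textbf{(strong convexity)}\label{eq:sc}
\end{align}

\subsubsection{Nonlinear Conjugate Gradients}

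\begin{algorithm}[t]
\caption{Nonlinear Conjugate Gradients (NCG)}\label{alg:ncg}
\begin{algorithmic}
\STATE \textbf{Input}: $x_0\in\R^n$, a line search, a rule for $\beta_k$
\STATE Set: $d_0=-g_0$
\FOR{$k=0,1,\ldots$}
\STATE Choose: $\eta_k>0$ by a line search along $d_k$
\STATE Update: $x_{k+1}=x_k+\eta_kd_k$
\STATE Update: $d_{k+1}=-g_{k+1}+\beta_kd_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The methods we study have the form of Algorithm~\ref{alg:ncg}. The rules of PRP, \citet{hestenes1952}, \citet{liu1991} and \citet{hager2005} are
\[
\beta_k^{\PRP}=\frac{\ip{g_{k+1}}{y_k}}{\|g_k\|^2},\qquad
\beta_k^{\mathrm{HS}}=\frac{\ip{g_{k+1}}{y_k}}{\ip{d_k}{y_k}},\qquad
\beta_k^{\mathrm{LS}}=\frac{\ip{g_{k+1}}{y_k}}{-\ip{d_k}{g_k}},
\]
\[
\beta_k^{\mathrm{HZ}}=\frac{\ip{g_{k+1}}{y_k}-2\nu_k\|y_k\|^2}{\ip{d_k}{y_k}},
\qquad\text{where}\quad \nu_k=\frac{\ip{g_{k+1}}{d_k}}{\ip{d_k}{y_k}}~.
\]
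A \emph{PRP-type rule} is one of these four, possibly truncated from below at a non-positive threshold. For example, PRP$^+$ uses $\max\{\beta_k^{\PRP},0\}$.

If $\ip{g_{k+1}}{d_k}=0$ in every iteration, then $\ip{g_k}{d_k}=-\|g_k\|^2$ and the four formulas coincide. If in addition $\beta_k^{\PRP}>0$ throughout, then all PRP-type rules produce the same run.

The method stops if it meets a zero gradient, and our worst-case upper bounds are then trivial. We therefore assume that $g_0,\dots,g_T$ are nonzero, and define
\[
\rho_k=\frac{\|y_k\|}{\|g_k\|},\qquad \theta_k=\frac{\|g_k\|}{\|d_k\|}~.
\]

\subsubsection{Smooth Interpolation}

For a family of triples $(x_i,g_i,f_i)\in\R^n\times\R^n\times\R$, let $B_{ij}=f_i-f_j-\ip{g_j}{x_i-x_j}$. The following is Theorem~4 of \citet{taylor2017}.

\begin{theorem}\label{thm:interp}
Let $0\le\mu<L$. There is an $L$-smooth, $\mu$-strongly convex function on $\R^n$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if, for all $i,j$,
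\[
B_{ij}\ge\frac{1}{2(1-\mu/L)}\Big(\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}{L}\ip{g_i-g_j}{x_i-x_j}\Big)~.
\]
\end{theorem}

The case of infinite families follows from the finite case: interpolate increasing finite subsets of a countable dense subfamily, and apply the Arzel\`a--Ascoli theorem to the gradients.

We use two consequences. First, every convex $L$-smooth function satisfies
\begin{equation}\label{eq:coco}
B_{ij}\ge\|g_i-g_j\|^2/(2L)~.
\end{equation}
Second, when $\mu\le L/2$, a sufficient condition for interpolation is
\begin{equation}\label{eq:suff}
B_{ij}\ge\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2\qquad\text{for all }i,j~,
\end{equation}
because it implies $\ip{g_i-g_j}{x_i-x_j}=B_{ij}+B_{ji}\ge0$.

\section{PRP with Exact Line Search}\label{sec:exact}

We begin with the case where $\eta_k$ minimizes $f$ along $d_k$. Then $\theta_k$ is the cosine of the angle between $d_k$ and $-g_k$. The next lemma relates consecutive cosines. It uses neither convexity nor smoothness.

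\begin{lemma}\label{lem:exact}
Suppose that $\ip{g_{k+1}}{d_k}=0$ and $|\beta_k|\le|\beta_k^{\PRP}|$ for all $k<T$. Then $\rho_k\ge\theta_k/\theta_{k+1}$ for all $k<T$, and consequently
\[
\prod_{k<T}\rho_k\ge1~.
\]
\end{lemma}
\begin{proof}[Proof sketch]
The line search determines the component of $y_k$ along $d_k$, and $\beta_k^{\PRP}$ determines its component along $g_{k+1}$. These two directions are orthogonal, so Bessel's inequality bounds $\|y_k\|$ from below.
\end{proof}

This leads to the following guarantee (see Appendix~\ref{app:exact} for both proofs).

\begin{theorem}\label{thm:exact}
Let $f$ be convex and $L$-smooth. Run Algorithm~\ref{alg:ncg} with exact line search and any coefficients satisfying $|\beta_k|\le|\beta_k^{\PRP}|$. Then
\[
\Delta_T\le\frac{2LD^2}{\sum_{k<T}\rho_k^2}\le\frac{2LD^2}{T},
\qquad
\min_{k<T}\|g_k\|^2\le\frac{2L\Delta_0}{T}~.
\]
If $f$ is also $\mu$-strongly convex, then
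\[
\Delta_T\le\Delta_0\prod_{k<T}\Big(1-\frac{\rho_k^2}{\kappa}\Big)\le\Big(1-\frac1\kappa\Big)^T\Delta_0~.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Inequality~\eqref{eq:coco} gives $\delta_k\ge\rho_k^2\|g_k\|^2/(2L)$. This is the usual decrease of a GD step multiplied by $\rho_k^2$. By Lemma~\ref{lem:exact} these multipliers have geometric mean at least one, hence arithmetic mean at least one.
\end{proof}

\textbf{Intuition:}
A single cosine can be of order $\kappa^{-1/2}$. An analysis that treats each iteration separately must allow for this every time, and so obtains $\kappa^2$. But a small cosine arises only after the gradient has changed by a large factor, and the objective has then already decreased accordingly. Moreover, the cosine stays small only while the gradient keeps changing.

\section{PRP-Type Rules with Wolfe Line Search}\label{sec:wolfe}

We now allow inexact steps. We first extend Lemma~\ref{lem:exact}, and then apply the extension to convex and non-convex objectives.

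\paragraph{Setup:}
Fix $c_1,c_2\in(0,1)$, $c_3\in(0,1]$ and $c_4\ge0$. We call a run \emph{admissible} if, for every $k$,
\begin{align}
\delta_k&\ge-c_1\eta_k\ip{g_k}{d_k},\label{eq:W1}\\
\ip{g_{k+1}}{d_k}&\ge c_2\ip{g_k}{d_k},\label{eq:W2}\\
-\ip{g_k}{d_k}&\ge c_3\|g_k\|^2,\label{eq:SD}\\
|\beta_k|&\le c_4\,\rho_k(1+\rho_k)~.\label{eq:R}
\end{align}
The first two are the weak Wolfe conditions. The third is the sufficient descent condition of \citet{gilbert1992}, who enforce it for PRP$^+$ within the line search. The fourth is a scale-free form of their Property~$(*)$. Throughout, we write
\[
a=(1-c_2)c_3,\qquad M=c_4+1/a~.
\]
Note that $M\ge1/c_3\ge1$. Condition~\eqref{eq:R} is automatic for the rules of interest.

\begin{lemma}\label{lem:rules}
Under \eqref{eq:W2} and \eqref{eq:SD}, every PRP-type rule satisfies \eqref{eq:R} with $c_4=3/(a(1-c_2))$. For the Hager--Zhang rule and its truncations, \eqref{eq:W2} alone implies \eqref{eq:SD} with $c_3=7/8$.
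\end{lemma}

The second assertion is due to \citet{hager2005}. The next lemma replaces Lemma~\ref{lem:exact}. All proofs for this section are in Appendix~\ref{app:wolfe}.

\begin{lemma}\label{lem:amortized}
In an admissible run, $\|d_{k+1}\|\le M\rho_k(1+\rho_k)\|d_k\|$ for all $k$. Consequently, for every $T\ge1$,
\[
\text{either}\qquad \sum_{k<T}\rho_k\ge\frac{T}{4M}
\qquad\text{or}\qquad
\|g_T\|\le\frac{2^{-T}\|g_0\|}{c_3}~.
\]
\end{lemma}

\subsection{Convex Objectives}

\begin{theorem}\label{thm:wolfe}
Let $f$ be convex and $L$-smooth. Every admissible run satisfies
\[
\Delta_T\le\frac{128M^2}{c_1}\cdot\frac{LD^2}{T}~.
\]
If $f$ is also $\mu$-strongly convex and $0<\eps\le1/2$, then $\Delta_T\le\eps\Delta_0$ whenever
\[
T\ge\frac{64M^2}{c_1}\,\kappa\log\frac1\eps~.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Even a step that passes the minimizer on the line satisfies $\delta_k\ge c_1\|y_k\|^2/(8L)$. Under the first alternative of Lemma~\ref{lem:amortized} we argue as in Theorem~\ref{thm:exact}. Under the second, the gradient is already exponentially small.
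\end{proof}

\subsection{Non-Convex Objectives}

Without convexity, a large change of the gradient need not come with a large decrease. It still forces a long step, and this suffices when the coefficients are non-negative.

\begin{theorem}\label{thm:nonconvex}
Let $f$ be $L$-smooth, and consider an admissible run with $\beta_k\ge0$ for all $k$. If $\|g_k\|\ge\eps$ for all $k\le T$, then
\[
T\le\frac{80M^2}{c_1c_3}\cdot\frac{L^2D\Delta_0}{\eps^3}~.
\]
\end{theorem}
\begin{proof}[Proof sketch]
By Lemma~\ref{lem:amortized}, the path of the iterates has length $\Omega(T\eps/L)$. Its total turning is $O(\sum_k\theta_k)$, and a second use of the lemma gives $\sum_k\theta_k=O(L\Delta_0/\eps^2)$. A path in a set of diameter $D$ has length at most $D$ times one plus its total turning.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both examples in this section have $\ip{g_{k+1}}{d_k}=0$ and $\beta_k^{\PRP}>0$ in every iteration. Each is therefore a run of every PRP-type rule. Each also satisfies \eqref{eq:W2} and \eqref{eq:SD} for all $c_2,c_3$, as well as the strong form of the curvature condition. The proofs are in Appendix~\ref{app:lower}.

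\subsection{Convex Objectives}

\begin{theorem}\label{thm:lowerconvex}
There are absolute constants $\kappa_0,c>0$ with the following properties. Whenever $\kappa=L/\mu\ge\kappa_0$, there are an $L$-smooth, $\mu$-strongly convex function on $\R^3$ and a starting point for which every PRP-type rule with exact line search satisfies
\[
\Delta_T\ge\frac12\Big(1-\frac{768}{\kappa}\Big)^T\Delta_0>0\qquad\text{for all }T~.
\]
For every $T\ge1$, one of these functions gives $\Delta_T\ge cLD^2/T$. The steps satisfy \eqref{eq:W1} for all $c_1\le1/5$.
\end{theorem}
\begin{proof}[Proof sketch]
The iterates move slowly along an axis while circling it on a shrinking pentagon. The PRP equations for such a path can be solved in closed form, and the resulting data satisfy \eqref{eq:suff}.
\end{proof}

\subsection{Non-Convex Objectives}

\begin{theorem}\label{thm:lowernonconvex}
There are absolute constants $c,C>0$ with the following property. Let $L,\bar D,\bar\Delta,\eps>0$ satisfy $C\eps^2/L\le\bar\Delta\le L\bar D^2$. Then there are an $L$-smooth function on some $\R^n$, a starting point with $D\le\bar D$ and $\Delta_0\le\bar\Delta$, and a run common to all PRP-type rules, such that
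\[
\|g_k\|\ge\eps\qquad\text{for all }k\le c\,\frac{L^2\bar D\bar\Delta}{\eps^3}~.
\]
Each of these steps ends at the first stationary point along its search direction, and satisfies \eqref{eq:W1} for all $c_1\le1/2$.
\end{theorem}
\begin{proof}[Proof sketch]
Take $L$ and $\eps$ of order one. The iterates take unit steps near a sphere of radius $N$, turning by an angle of order $1/N$ each time and never returning close to earlier parts of the path. A small alternating displacement makes consecutive gradients almost orthogonal, so $\beta_k$ stays close to one. Each step then decreases $f$ by only $O(1/N)$.
\end{proof}

The restriction $\bar\Delta\le L\bar D^2$ loses nothing, since smoothness always gives $\Delta_0\le LD^2/2$. Letting $\bar D$ grow shows that PRP$^+$ admits no iteration bound in terms of $L$, $\Delta_0$ and $\eps$ alone.

\section{Extensions}\label{sec:ext}

\textbf{H\"older gradients:}
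Let $f$ be convex with $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^p$ for some $p\in(0,1]$. The function $f-\ip{g_j}{\cdot}$ is minimized at $x_j$. Taking a gradient step of length $(\|g_i-g_j\|/L)^{1/p}$ on it from $x_i$ gives
\[
B_{ij}\ge\tfrac{p}{1+p}L^{-1/p}\|g_i-g_j\|^{1+1/p}~.
\]
For the method of Theorem~\ref{thm:exact} we have $\delta_k=B_{k,k+1}$, so \eqref{eq:cvx} yields
\[
\Delta_{k+1}^{-1/p}-\Delta_k^{-1/p}\ge\frac{\delta_k}{p\,\Delta_k^{1+1/p}}\ge\frac{\rho_k^{1+1/p}}{(1+p)L^{1/p}D^{1+1/p}}~.
\]
By Lemma~\ref{lem:exact} the numerators sum to at least $T$. Hence $\Delta_T\le2LD^{1+p}/T^p$, although the method knows neither $p$ nor $L$.

\textbf{Memoryless BFGS:}
Up to a positive factor, the scaled memoryless BFGS direction \citep{shanno1978} is
\[
d_{k+1}=-g_{k+1}+\beta_k^{\mathrm{HZ}}d_k+\nu_ky_k~.
\]
It satisfies \eqref{eq:SD} with $c_3=1/2$, because
\[
-\ip{g_{k+1}}{d_{k+1}}=\tfrac12\|g_{k+1}\|^2+\tfrac12\|g_{k+1}-2\nu_ky_k\|^2~.
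\]
By \eqref{eq:nu} and \eqref{eq:gd} in Appendix~\ref{app:wolfe}, the extra term has norm at most $\rho_k^2\|d_k\|/(a(1-c_2))$. Thus Lemma~\ref{lem:amortized} and Theorem~\ref{thm:wolfe} hold for this method after $1/(a(1-c_2))$ is added to $M$. Both lower bounds apply as well, since $\nu_k=0$ in the examples.

\section{Discussion}\label{sec:disc}

The momentum of PRP-type methods changes the worst-case complexity of GD by at most a constant factor on convex problems. On non-convex problems, the momentum of PRP$^+$ costs a factor of order $LD/\eps$.

Our results have three limits. First, we have not identified the best constant in the linear rate $1-\Theta(1/\kappa)$. Second, the lower bounds take the worst case over all steps that satisfy the line search conditions, and a particular line search might avoid those steps. Third, the non-convex example uses about as many dimensions as iterations, so the complexity in a fixed dimension remains open.

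\begin{thebibliography}{99}\small

\bibitem[Azagra et al.(2018)]{azagra2018}
D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.

\bibitem[Chan--Renous-Legoubin and Royer(2022)]{chan2022}
R.~Chan--Renous-Legoubin and C.~W. Royer. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. \emph{EURO J. Comput. Optim.}, 10, 2022.

\bibitem[Das Gupta et al.(2023)]{dasgupta2023}
S.~Das Gupta, R.~M. Freund, X.~A. Sun, and A.~Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

\bibitem[Gilbert and Nocedal(1992)]{gilbert1992}
J.~C. Gilbert and J.~Nocedal. Global convergence properties of conjugate gradient methods for optimization. \emph{SIAM J. Optim.}, 2:21--42, 1992.

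\bibitem[Goujaud et al.(2023)]{goujaud2023}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem[Hager and Zhang(2005)]{hager2005}
W.~W. Hager and H.~Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. \emph{SIAM J. Optim.}, 16:170--192, 2005.

\bibitem[Hestenes and Stiefel(1952)]{hestenes1952}
M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem[Karimi and Vavasis(2021)]{karimi2021}
S.~Karimi and S.~Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613, 2021.

\bibitem[Le et al.(2011)]{le2011}
Q.~V. Le, J.~Ngiam, A.~Coates, A.~Lahiri, B.~Prochnow, and A.~Y. Ng. On optimization methods for deep learning. In \emph{ICML}, 2011.

\bibitem[Liu and Storey(1991)]{liu1991}
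Y.~Liu and C.~Storey. Efficient generalized conjugate gradient algorithms, part 1: theory. \emph{J. Optim. Theory Appl.}, 69:129--137, 1991.

\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Neumaier et al.(2024)]{neumaier2024}
A.~Neumaier, M.~Kimiaei, and B.~Azmi. Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. \emph{Numer. Algorithms}, 2024.

\bibitem[Polak and Ribi\`ere(1969)]{polak1969}
E.~Polak and G.~Ribi\`ere. Note sur la convergence de m\'ethodes de directions conjugu\'ees. \emph{Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle}, 3(16):35--43, 1969.

\bibitem[Polyak(1969)]{polyak1969}
B.~T. Polyak. The conjugate gradient method in extremal problems. \emph{USSR Comput. Math. Math. Phys.}, 9(4):94--112, 1969.

\bibitem[Powell(1976)]{powell1976}
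M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM--AMS Proceedings 9, 1976.

\bibitem[Powell(1977)]{powell1977}
M.~J.~D. Powell. Restart procedures for the conjugate gradient method. \emph{Math. Program.}, 12:241--254, 1977.

\bibitem[Powell(1984)]{powell1984}
M.~J.~D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In \emph{Numerical Analysis}, Lecture Notes in Mathematics 1066, 1984.

\bibitem[Shanno(1978)]{shanno1978}
D.~F. Shanno. Conjugate gradient methods with inexact searches. \emph{Math. Oper. Res.}, 3:244--256, 1978.

\bibitem[Taylor et al.(2017)]{taylor2017}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.

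\bibitem[Wright(2025)]{wright2025}
S.~J. Wright. Optimization in theory and practice. arXiv:2510.15734, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:exact} (Exact Line Search)}\label{app:exact}

\subsection{Proof of Lemma~\ref{lem:exact}}
\begin{proof}
Since $g_{k+1}\perp d_k$ in every iteration, we have
\[
\ip{g_k}{d_k}=-\|g_k\|^2,\qquad \ip{y_k}{d_k}=\|g_k\|^2,\qquad
\|d_{k+1}\|^2=\|g_{k+1}\|^2+\beta_k^2\|d_k\|^2~.
\]
The assumption on $\beta_k$ says that $|\ip{y_k}{g_{k+1}}|\ge|\beta_k|\,\|g_k\|^2$. Bessel's inequality for the orthogonal pair $d_k,g_{k+1}$ gives
\[
\|y_k\|^2\ge\frac{\ip{y_k}{d_k}^2}{\|d_k\|^2}+\frac{\ip{y_k}{g_{k+1}}^2}{\|g_{k+1}\|^2}
\ge\|g_k\|^4\Big(\frac1{\|d_k\|^2}+\frac{\beta_k^2}{\|g_{k+1}\|^2}\Big)
=\frac{\|g_k\|^4\|d_{k+1}\|^2}{\|d_k\|^2\|g_{k+1}\|^2}~.
\]
Dividing by $\|g_k\|^2$ gives $\rho_k\ge\theta_k/\theta_{k+1}$. The product is therefore at least $\theta_0/\theta_T$. Finally, $\theta_0=1$ and $\theta_T\le1$.
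\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Lemma~\ref{lem:exact} and the AM--GM inequality give $\sum_{k<T}\rho_k^2\ge T$. Exact line search gives $B_{k,k+1}=\delta_k$, so by \eqref{eq:coco},
\begin{equation}\label{eq:dec}
\delta_k\ge\frac{\rho_k^2\|g_k\|^2}{2L}~.
\end{equation}
Summing \eqref{eq:dec} proves the bound on $\min_{k<T}\|g_k\|^2$. Combining \eqref{eq:dec} with \eqref{eq:cvx} gives
\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\delta_k}{\Delta_k^2}\ge\frac{\rho_k^2}{2LD^2}~,
\]
and summing this proves the first bound on $\Delta_T$.

In the strongly convex case, \eqref{eq:dec} and \eqref{eq:sc} give $0<\Delta_{k+1}\le(1-\rho_k^2/\kappa)\Delta_k$. The factors are thus positive, and AM--GM yields
\[
\prod_{k<T}\Big(1-\frac{\rho_k^2}{\kappa}\Big)\le\Big(1-\frac{1}{\kappa T}\sum_{k<T}\rho_k^2\Big)^T\le\Big(1-\frac1\kappa\Big)^T~.\qedhere
\]
\end{proof}

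\section{Proofs for Section~\ref{sec:wolfe} (Wolfe Line Search)}\label{app:wolfe}

Suppose that \eqref{eq:W2} and \eqref{eq:SD} hold at iteration $k$. Put $p=-\ip{g_k}{d_k}>0$ and $u=\ip{g_{k+1}}{d_k}\ge-c_2p$. Then $\ip{y_k}{d_k}=u+p$ and $\nu_k=u/(u+p)$, so
\begin{equation}\label{eq:nu}
\ip{y_k}{d_k}\ge a\|g_k\|^2,\qquad |\nu_k|\le\frac1{1-c_2}~.
\end{equation}
By Cauchy--Schwarz, the first inequality implies
\begin{equation}\label{eq:gd}
\|g_k\|\le\rho_k\|d_k\|/a~.
\end{equation}
We also use $(1-\rho_k)\|g_k\|\le\|g_{k+1}\|\le(1+\rho_k)\|g_k\|$.

\subsection{Proof of Lemma~\ref{lem:rules}}
\begin{proof}
Each of the four denominators is at least $a\|g_k\|^2$. By \eqref{eq:nu}, each numerator has absolute value at most
\[
\Big(\rho_k(1+\rho_k)+\frac{2\rho_k^2}{1-c_2}\Big)\|g_k\|^2\le\frac{3\rho_k(1+\rho_k)}{1-c_2}\|g_k\|^2~.
\]
Truncation moves $\beta_k$ toward zero, so \eqref{eq:R} follows.

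We prove the second assertion by induction. It holds for $d_0=-g_0$. If it holds at iteration $k$, then $\beta_k^{\mathrm{HZ}}$ is well defined by \eqref{eq:nu}. With this coefficient,
\[
-\ip{g_{k+1}}{d_{k+1}}=\|g_{k+1}\|^2-\nu_k\ip{g_{k+1}}{y_k}+2\nu_k^2\|y_k\|^2
=\tfrac78\|g_{k+1}\|^2+\tfrac18\|g_{k+1}-4\nu_ky_k\|^2~.
\]
The left side is affine in $\beta_k$ and equals $\|g_{k+1}\|^2$ at $\beta_k=0$. Hence \eqref{eq:SD} holds with $c_3=7/8$ for every coefficient between $0$ and $\beta_k^{\mathrm{HZ}}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:amortized}}
\begin{proof}
By \eqref{eq:R} and \eqref{eq:gd},
\[
\|d_{k+1}\|\le(1+\rho_k)\|g_k\|+c_4\rho_k(1+\rho_k)\|d_k\|\le M\rho_k(1+\rho_k)\|d_k\|~.
\]
Let $\bar\rho=\frac1T\sum_{k<T}\rho_k$. Condition~\eqref{eq:SD} gives $c_3\|g_T\|\le\|d_T\|$. Since $\rho\mapsto\log\rho+\log(1+\rho)$ is concave, Jensen's inequality gives
\[
c_3\|g_T\|\le\|g_0\|\prod_{k<T}M\rho_k(1+\rho_k)\le\|g_0\|\big(M\bar\rho(1+\bar\rho)\big)^T~.
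\]
If $\bar\rho<1/(4M)$, then $M\bar\rho(1+\bar\rho)\le1/2$, which is the second alternative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wolfe}}
\begin{proof}
We first show that
\begin{equation}\label{eq:decW}
\delta_k\ge\frac{c_1\|y_k\|^2}{8L}~.
\end{equation}
If $\ip{g_{k+1}}{d_k}\le0$, then $B_{k,k+1}=\delta_k+\eta_k\ip{g_{k+1}}{d_k}\le\delta_k$, and \eqref{eq:coco} gives the claim. Otherwise there is a point $z=x_k+\eta d_k$ with $0<\eta<\eta_k$ and $\ip{\nabla f(z)}{d_k}=0$. By convexity and \eqref{eq:W1},
\[
f(x_{k+1})-f(z)\le f(x_k)-f(z)\le-\eta\ip{g_k}{d_k}\le\delta_k/c_1~.
\]
By \eqref{eq:coco}, both $g_k$ and $g_{k+1}$ are then within $\sqrt{2L\delta_k/c_1}$ of $\nabla f(z)$. This proves \eqref{eq:decW}.

\paragraph{First alternative of Lemma~\ref{lem:amortized}:}
Cauchy--Schwarz gives $\sum_{k<T}\rho_k^2\ge T/(16M^2)$. Hence, by \eqref{eq:decW},
\[
S:=\sum_{k<T}\frac{\delta_k}{\|g_k\|^2}\ge\frac{c_1T}{128M^2L}~.
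\]
By \eqref{eq:cvx}, $1/\Delta_T\ge\sum_{k<T}\delta_k/\Delta_k^2\ge S/D^2$. In the strongly convex case, \eqref{eq:sc} gives $\log(\Delta_0/\Delta_T)\ge\sum_{k<T}\delta_k/\Delta_k\ge2\mu S$. Both claims follow.

\paragraph{Second alternative:}
Here $\|g_T\|\le2^{-T}M\|g_0\|$. By \eqref{eq:smooth} and \eqref{eq:cvx}, $\Delta_T\le2^{-T}MLD^2$, which implies the first claim. In the strongly convex case, \eqref{eq:smooth} and \eqref{eq:sc} give $\Delta_T\le4^{-T}M^2\kappa\Delta_0$. Since $\eps\le1/2$, the assumption on $T$ implies
\[
T\ge\log(1/\eps)+63M^2\kappa\log2\ge\log(M^2\kappa/\eps)~,
\]
and so $\Delta_T\le\eps\Delta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}
\begin{proof}
Let $K=L\Delta_0/\eps^2$. By \eqref{eq:smooth}, $2K\ge1$. Under the second alternative of Lemma~\ref{lem:amortized} we have $T\le2^T\le LD/(c_3\eps)\le2KLD/(c_3\eps)$, and we are done. Assume from now on that the first alternative holds.

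Write $\ell_k=\|x_{k+1}-x_k\|$, $u_k=d_k/\|d_k\|$ and $S=\sum_{k<T}\theta_k$. Smoothness gives $\ell_k\ge\|y_k\|/L\ge\rho_k\eps/L$, so
\begin{equation}\label{eq:long}
\sum_{k<T}\ell_k\ge\frac{T\eps}{4ML}~.
\end{equation}

\paragraph{Bounding the length by $S$:}
We have $u_{k+1}=bu_k-g_{k+1}/\|d_{k+1}\|$ for some $b\ge0$. Both $u_k$ and $u_{k+1}$ are unit vectors, so $|b-1|\le\theta_{k+1}$. It follows that $\|u_{k+1}-u_k\|\le2\theta_{k+1}$, as in \citet{gilbert1992}. All iterates lie in the initial level set. Summing by parts and using $\theta_0=1$,
\begin{equation}\label{eq:short}
\sum_{k<T}\ell_k=\ip{u_{T-1}}{x_T-x_0}-\sum_{k=1}^{T-1}\ip{u_k-u_{k-1}}{x_k-x_0}\le2DS~.
\end{equation}

\paragraph{Bounding $S$:}
By \eqref{eq:W1} and \eqref{eq:SD},
\[
\delta_k\ge c_1c_3\eta_k\|g_k\|^2=c_1c_3\theta_k\|g_k\|\ell_k\ge c_1c_3\theta_k\rho_k\eps^2/L~.
\]
If $\rho_k\ge1/(4M)$, this gives $\theta_k\le4ML\delta_k/(c_1c_3\eps^2)$. If $\rho_k<1/(4M)$, then Lemma~\ref{lem:amortized} gives $\|d_{k+1}\|\le\frac5{16}\|d_k\|$, while $\|g_{k+1}\|\ge\frac34\|g_k\|$. In that case $\theta_{k+1}\ge2\theta_k$. Thus in both cases,
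\[
\theta_k\le\frac{\theta_{k+1}}2+\frac{4ML\delta_k}{c_1c_3\eps^2}~.
\]
Sum over $k<T$, and use $\theta_T\le1/c_3$ and $2K\ge1$:
\[
S\le\frac1{c_3}+\frac{8MK}{c_1c_3}\le\frac{10MK}{c_1c_3}~.
\]
Together with \eqref{eq:long} and \eqref{eq:short}, this proves the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:lower} (Lower Bounds)}\label{app:lower}

In both proofs we prescribe the iterates and gradients and then construct the function, as in \citet{powell1984}. Rescaling the argument or the value of $f$ by a positive constant preserves $\beta_k^{\PRP}$ and the line search conditions. We may therefore work at any convenient scale.

\subsection{Proof of Theorem~\ref{thm:lowerconvex}}
\begin{proof}
Identify $\R^3$ with $\R\times\mathbb C$, where $\ip{w}{w'}=\re(w\overline{w'})$ on $\mathbb C$. Let $\omega=e^{2\pi\mathrm i/5}$ and $\chi=\re\omega=(\sqrt5-1)/4$. For $\lambda<1$ close to $1$, define
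\[
b=\frac{\lambda}{2+2\chi-\lambda},\qquad
q=\Big(\frac{1-2b\chi+b^2}{(1-b)(b-\chi)}\Big)^{1/2},
\]
\[
m=(1-b)(1-\lambda),\qquad G=(1-b\bar\omega)(1-\lambda\omega)~.
\]

\paragraph{The data:}
For $k\ge1$, set
\[
g_k=\lambda^k(1,q\omega^k),\qquad
x_k=(z_k,w_k)=\lambda^k\Big(\frac1m,\frac{q\omega^k}{G}\Big),\qquad
f_k=\tfrac12\ip{g_k}{x_k}~.
\]
Let the index $\infty$ denote the zero triple. For $k\ge0$, set
\[
v_k=-\lambda^k\Big(\frac1{1-b},\frac{q\omega^k}{1-b\bar\omega}\Big)~,
\]
so that $x_{k+1}-x_k=v_k$ for $k\ge1$. The initial triple is
\[
x_0=x_1-30v_0,\qquad g_0=-\sigma v_0,\qquad f_0=f_1+390,\qquad
\text{where }\ \sigma=\frac{\|g_1\|^2}{\lambda b\|v_0\|^2}~.
\]
As $\lambda\to1$, we have $m\to0$ and
\begin{gather*}
b\to2\chi=0.618\ldots,\qquad |1-b\bar\omega|\to1,\qquad q^2\to8.472\ldots,\\
\|v_0\|^2\to15.326\ldots,\qquad \sigma\to1,\qquad
\re G\to1.118\ldots,\qquad |\im G|\to0.363\ldots
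\end{gather*}
All numerical inequalities below follow from these limits once $\lambda$ is close enough to $1$.

\paragraph{The PRP equations:}
Comparing coordinates shows that $v_{k+1}=-g_{k+1}+\lambda b\,v_k$ for $k\ge0$. By the definition of $q$,
\[
\ip{g_{k+1}}{v_k}=-\lambda^{2k+1}\Big(\frac1{1-b}+q^2\frac{\chi-b}{1-2b\chi+b^2}\Big)=0~.
\]
The definitions of $q$ and $b$ also give
\[
\frac{1+q^2\chi}{1+q^2}=\frac{b(1+2\chi-b)}{1+b},\qquad \lambda=\frac{2b(1+\chi)}{1+b}~.
\]
Hence, for $k\ge1$,
\[
\beta_k^{\PRP}=\lambda\Big(\lambda-\frac{1+q^2\chi}{1+q^2}\Big)=\lambda b>0~.
\]
At the first step, $d_0=\sigma v_0$ and $g_1\perp g_0$. Therefore $\beta_0^{\PRP}d_0=(\|g_1\|^2/\|g_0\|^2)\,\sigma v_0=\lambda b\,v_0$.

It follows that on any strongly convex function interpolating the data, PRP with exact line search visits the points $x_k$, with $d_k=v_k$ for $k\ge1$. We now verify \eqref{eq:suff} with $L=16$ and $\mu=m/8$.

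\paragraph{Pairs with $1\le i,j\le\infty$:}
For these indices $g_k=(mz_k,Gw_k)$, and so
\[
B_{ij}=\frac m2(z_i-z_j)^2+\frac{\re G}{2}|w_i-w_j|^2-(\im G)\ip{\mathrm iw_j}{w_i}~.
\]
The last inner product vanishes unless the angle $\vartheta$ between $w_i$ and $w_j$ is $2\pi/5$ or $4\pi/5$. In those cases $|w_i-w_j|^2\ge2|w_i||w_j|(1-\cos\vartheta)$, which gives
\[
|\ip{\mathrm iw_j}{w_i}|=|w_i||w_j|\sin\vartheta\le\tfrac12\cot(\vartheta/2)\,|w_i-w_j|^2\le0.69\,|w_i-w_j|^2~.
\]
Consequently,
\begin{equation}\label{eq:Bij}
B_{ij}\ge\frac m2(z_i-z_j)^2+\frac14|w_i-w_j|^2~.
\end{equation}
Since $m\le1$ and $\|g_i-g_j\|^2\le m^2(z_i-z_j)^2+2|w_i-w_j|^2$, this implies \eqref{eq:suff}.

\paragraph{Pairs that involve the index $0$:}
Let $1\le j\le\infty$. Expanding the definitions gives
\begin{align*}
B_{0j}&=B_{1j}+390+30\ip{g_j}{v_0},\\
B_{j0}&=B_{j1}-390+30\sigma\|v_0\|^2+\ip{g_0-g_1}{x_1-x_j}~.
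\end{align*}
We have $|\ip{g_j}{v_0}|\le1/(1-b)+q^2/|1-b\bar\omega|\le12$ and $\sigma\|v_0\|^2\ge15$. In the last inner product, the real coordinate contributes $(\sigma/(1-b)-\lambda)(z_1-z_j)\ge0$. The complex coordinate contributes at least $-30$, because those of $g_0$ and $g_1$ have modulus at most $3$, and $|w_1|,|w_j|\le2.5$. By \eqref{eq:Bij},
\[
\min\{B_{0j},B_{j0}\}\ge\frac m2(z_1-z_j)^2+30~.
\]
On the other hand, $\|g_0-g_j\|\le8$ and $\|x_0-x_j\|\le|z_1-z_j|+125$. For small $m$, the right side of \eqref{eq:suff} is thus at most $\frac m4(z_1-z_j)^2+5$. So \eqref{eq:suff} holds for these pairs too.

\paragraph{The rates:}
Theorem~\ref{thm:interp} provides the function. Its minimum is $0$, attained at the origin. Its parameter $\kappa=128/m$ is continuous in $\lambda$ and tends to infinity, so it takes every sufficiently large value.

We have $1-\lambda\le3m=384/\kappa$. Also $f_0\le2f_1$, because $f_1\ge\lambda^2/(2m)$. For $T\ge1$, therefore,
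\[
\Delta_T=\lambda^{2(T-1)}f_1\ge\tfrac12(1-768/\kappa)^T\Delta_0~.
\]
For the second claim take $\kappa=\max\{\kappa_0,1536\}\,T$, so that $\Delta_T\ge\Delta_0/4$. Strong convexity gives $D^2\le8\Delta_0/\mu$. Hence $\Delta_T\ge LD^2/(32\kappa)$.

It remains to check \eqref{eq:W1}. For $k\ge1$ we have $\eta_k=1$ and $\delta_k=B_{k,k+1}$. By \eqref{eq:Bij},
\[
-\ip{g_k}{d_k}=\ip{y_k}{v_k}=m(z_{k+1}-z_k)^2+(\re G)|w_{k+1}-w_k|^2\le5\delta_k~.
\]
For $k=0$ we have $-\eta_0\ip{g_0}{d_0}=30\sigma\|v_0\|^2\le480\le5\delta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowernonconvex}}
\begin{proof}
Let $\Gamma$ be larger than a suitable absolute constant. Let $N\ge\sqrt\Gamma$ and $T=\lfloor N\Gamma\rfloor$. We construct an instance with smoothness $O(1)$, initial error $O(\Gamma)$ and level set diameter $O(N)$, on which the gradient norm stays at least $1/8$ for more than $T$ iterations. It is convenient to start the run at a negative index $k_0$.

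\paragraph{The main part of the path:}
The Gaussian kernel is positive definite, so there are unit vectors $v_{-1},\dots,v_{T+1}$ with
\[
\ip{v_i}{v_j}=e^{-(i-j)^2/(2N^2)}~.
\]
Let $\xi$ be a unit vector orthogonal to all of them. For $\zeta\in[0,1]$, set
\[
p_k=Nv_k+(-1)^k\frac{\sqrt\zeta}{2N}\,\xi~.
\]
For $j=0,1,2$, Taylor expansion gives, uniformly in $\zeta$,
\[
\ip{p_{k+1}-p_k}{p_{k+j+1}-p_{k+j}}=1+\frac{(-1)^j\z\relax\zeta-\frac32j^2-\frac14}{N^2}+O(N^{-4})~,
\]
and the left side does not depend on $k$. In particular, all edges have the same length $\ell\in[0.9,1.1]$. Put $u_k=(p_{k+1}-p_k)/\ell$ for $-1\le k\le T$, and $K_j=\ip{u_k}{u_{k+j}}$. Then
\[
1-K_1=\frac{2\zeta+3/2}{N^2}+O(N^{-4}),\qquad 1-K_2=\frac6{N^2}+O(N^{-4})~.
\]
Thus $K_1(1-K_2)-(1-K_1^2)=(3-4\zeta)/N^2+O(N^{-4})$. By the intermediate value theorem, we can fix $\zeta$ so that
\begin{equation}\label{eq:tune}
K_1(1-K_2)=1-K_1^2~.
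\end{equation}
Let $\phi=\arccos K_1$, so that $0<\phi\le3/N$. For $0\le k\le T$, define
\[
x_k=p_k,\qquad \phi_k=\phi,\qquad g_k=\frac{\cos\phi\;u_{k-1}-u_k}{\sin\phi}~.
\]
For these indices,
\begin{equation}\label{eq:frame}
u_{k-1}\text{ and }g_k\text{ are orthonormal},\qquad u_k=\cos\phi_k\,u_{k-1}-\sin\phi_k\,g_k~.
\end{equation}
For $0\le k<T$ we have $\ip{g_k}{u_{k+1}}=(K_1K_2-K_1)/\sin\phi$. Hence \eqref{eq:tune} gives
\begin{equation}\label{eq:conj}
\ip{g_k}{u_{k+1}}=-\sin\phi_{k+1}=\ip{g_{k+1}}{u_{k+1}}~.
\end{equation}

\paragraph{The initial steps:}
The run must begin with a steepest descent step, so we extend the path backward. For $k=-1,-2,\ldots$, set
\[
\phi_k=2\phi_{k+1},\qquad
g_k=-\sin\phi_k\,u_k-\cos\phi_k\,g_{k+1},\qquad
u_{k-1}=\cos\phi_k\,u_k-\sin\phi_k\,g_{k+1}~.
\]
Since $u_k$ and $g_{k+1}$ are orthonormal, \eqref{eq:frame} continues to hold. So does \eqref{eq:conj}, because
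\[
\ip{g_k}{u_{k+1}}=-\sin(\phi_k-\phi_{k+1})=-\sin\phi_{k+1}~.
\]
Stop at the index $-J$ for which $\phi_{-J}\in(1/8,1/4]$. Then $J=O(\log N)$ and $\sum_{k=-J}^{-1}\phi_k\le1/2$.

Let $k_0=-J-1$ and $g_{k_0}=-\tan(\phi_{-J})\,u_{k_0}$. This choice makes \eqref{eq:conj} hold at $k_0$ as well. Finally, set $x_k=x_{k+1}-\ell u_k$ for $k_0\le k<0$. Every $g_k$ has norm in $[1/8,1]$.

\paragraph{The PRP equations:}
We claim that on these data PRP produces directions $d_k$ that are positive multiples of $u_k$, with $\ip{g_k}{d_k}=-\|g_k\|^2$. This holds for $d_{k_0}=-g_{k_0}$.

Assume that it holds at $k$. By \eqref{eq:frame}, $g_{k+1}\perp d_k$, and hence $\ip{y_k}{d_k}=\|g_k\|^2$. Moreover,
\[
u_{k+1}/\sin\phi_{k+1}=-g_{k+1}+\beta d_k\qquad\text{for some }\beta>0~.
\]
By \eqref{eq:conj}, this vector is orthogonal to $y_k$. Therefore $\beta=\ip{g_{k+1}}{y_k}/\|g_k\|^2=\beta_k^{\PRP}$, and the claim holds at $k+1$.

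\paragraph{The path does not return:}
Let $\gamma(s)$ be the polygon through $x_{k_0},\dots,x_T$, parametrized by arc length from $s=0$. It lies in the ball of radius $2N$ about the origin.

If $|s-s'|\le N/10$, the total turning between the two points is at most $\frac12+(\frac N9+1)\frac3N\le1$. Projecting onto the first direction of this arc gives
\begin{equation}\label{eq:near}
\|\gamma(s)-\gamma(s')\|\ge|s-s'|\cos1\ge|s-s'|/2~.
\end{equation}
If $|s-s'|>N/10$, the two points are within arc length $O(\log N)$ of vertices $p_i,p_j$ with $|i-j|\ge N/12$. For such vertices, $\|p_i-p_j\|\ge N\sqrt{2(1-e^{-1/288})}\ge N/13$. Hence
\begin{equation}\label{eq:far}
\|\gamma(s)-\gamma(s')\|\ge N/20~.
\end{equation}

\paragraph{Constructing the function:}
Let $g(s)$ interpolate the vectors $g_k$ linearly along each edge, and put
\[
F(s)=\int_0^s\ip{g(r)}{\gamma'(r)}\,dr~.
\]
Then $\|g(s)\|\le1$, and $g$ is $3$-Lipschitz in $s$. On edge $k$ the integrand rises linearly from $\ip{g_k}{u_k}<0$ to $0$, so $F$ decreases by exactly $\frac\ell2|\ip{g_k}{u_k}|$. Summing over the edges gives
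\[
0\ge F(s)\ge-1-3T/N\ge-4\Gamma~.
\]
We prescribe the triples $(\gamma(s),g(s),F(s))$ for all $s$. We also prescribe the triple $(x,0,1)$ for every point $x$ at distance at least $\sqrt\Gamma$ from the polygon. We claim that any two of these triples satisfy
\begin{equation}\label{eq:whitney}
\|g_i-g_j\|\le A\|x_i-x_j\|,\qquad |B_{ij}|\le A\|x_i-x_j\|^2,\qquad\text{with }A=2000~.
\end{equation}
There are three cases.
\begin{itemize}
\item For two triples of the second kind, both left sides vanish.
\item For two points of the polygon with $|s-s'|\le N/10$, we have $\|g_i-g_j\|\le3|s-s'|$ and
\[
|B_{ij}|=\Big|\int_{s'}^s\ip{g(r)-g(s')}{\gamma'(r)}\,dr\Big|\le\tfrac32|s-s'|^2~.
\]
The claim then follows from \eqref{eq:near}.
\item Every other pair is at distance at least $\sqrt\Gamma/20\ge1$, by \eqref{eq:far} or by definition. The claim follows from $\|g_i-g_j\|\le2$ and $|B_{ij}|\le4\Gamma+1+\|x_i-x_j\|$.
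\end{itemize}
We now reduce to convex interpolation by adding a quadratic, as in \citet{azagra2018}. Add the values and gradients of $2A\|x\|^2$ to the data. By \eqref{eq:whitney}, the new data satisfy $B_{ij}\ge A\|x_i-x_j\|^2$ and $\|g_i-g_j\|\le5A\|x_i-x_j\|$. Hence \eqref{eq:suff} holds with $\mu=0$ and $L=25A$. Applying Theorem~\ref{thm:interp} and subtracting the quadratic gives a $29A$-smooth function $f$ that interpolates the original data.

Along each edge, $f$ is a quadratic whose derivative first vanishes at the end of the edge. So each step ends at the first stationary point, and \eqref{eq:W1} holds with $c_1=1/2$.

At distance at least $\sqrt\Gamma$ from the polygon we have $f=1>0=f(x_{k_0})$. The initial level set therefore has diameter at most $6N$. Within distance $\sqrt\Gamma$ of the polygon, smoothness gives $f\ge-4\Gamma-\sqrt\Gamma-15A\Gamma$. With $C_0=29A$, the instance thus has smoothness $C_0$, diameter at most $C_0N$, and initial error at most $C_0\Gamma$.

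\paragraph{Rescaling:}
Take
\[
N=\frac{L\bar D}{8C_0^2\eps},\qquad
\Gamma=\frac{L\bar\Delta}{64C_0^4\eps^2},\qquad
\hat f(x)=\frac{64C_0\eps^2}{L}\,f\Big(\frac{Lx}{8C_0\eps}\Big)~.
\]
For $C$ large enough, the hypotheses of the theorem ensure that $\Gamma$ is sufficiently large and that $\Gamma\le N^2$. The function $\hat f$ is $L$-smooth, with $D\le\bar D$ and $\Delta_0\le\bar\Delta$. Its gradients are $8\eps$ times those of $f$. They therefore have norm at least $\eps$ for more than
\[
\lfloor N\Gamma\rfloor=\Big\lfloor\frac{L^2\bar D\bar\Delta}{512\,C_0^6\,\eps^3}\Big\rfloor
\]
iterations, which concludes the proof.
\end{proof}

\end{document}
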